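# Glassy and crystalline states of multipartite entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the purity of an even number $n\to\infty$ of qubits, averaged over all balanced bipartitions, on the scale $(3/8)^{n/2}$ around its typical value. On a random real subspace of diverging dimension at most $2^{n/2}$, the free energy converges to that of the spherical 4-spin glass, and so has a phase transition at a finite fictitious temperature. On the whole Hilbert space, where there is no disorder, we consider algorithms that respect the Pauli symmetry and depend stably on their own Gaussian noise. The lowest energy they can approach is exactly the threshold energy of the same glass. Stabilizer states play the part of crystals: the energy of a random one is asymptotically Gaussian, and the best ones are deeper than the threshold by a factor of order at least $n^{1/4}$.

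---

For one bipartition of a large system, the statistical mechanics of entanglement is a problem about eigenvalues. Facchi, Marzolino, Parisi, Pascazio and Scardicchio solved it, with the purity as the energy, and found two phase transitions [1]. Behind that work lies a harder problem: to minimize the purity of $n$ qubits averaged over all balanced bipartitions [2]. This potential of multipartite entanglement is not a function of one spectrum, and its terms frustrate each other [3]. Its first cumulants were computed in [4], where it was asked whether the bipartite transitions have a multipartite counterpart. Since then a transition has been found in a deformed model with many-component amplitudes [5], and other ensembles of states have been explored [6]. The minimum of the potential is now known to be asymptotic to its typical value [7], so the low-lying states must be resolved on a finer scale.

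In this Letter we show that, for even $n\to\infty$, a spin glass appears on the scale $(3/8)^{n/2}$. We first compute the free energy on random real subspaces of dimension up to $2^{n/2}$ and find a glass transition. We then pass to the whole Hilbert space and determine the exact reach of stable, Pauli covariant algorithms. Finally we prove that some stabilizer states lie unboundedly deeper. Glassy behavior without disorder, accompanied by rare arithmetic crystals, was proposed for other deterministic models in [8]. We do not determine the equilibrium phase diagram on the whole Hilbert space.

Consider $n$ qubits, with $n$ even, and put $N=2^{n/2}$, $D=N^2$, $d=2D$. We regard $\mathbb C^D$ as $\mathbb R^d$. All estimates are for large $n$, and $c,C$ are positive constants independent of $n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean norm of any array.

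Label the Hermitian Pauli strings $P_a$ by $a=(\xi,\eta)\in\mathbb F_2^n\times\mathbb F_2^n$. Let $|a|$ be the number of qubits on which $P_a$ acts, and write $P_aP_b=(-1)^{[a,b]}P_bP_a$. With $A$ a uniformly random set of $n/2$ qubits, the potential is

$$\pi_{\rm ME}(\psi)=\mathbb E_A\,{\rm Tr}\,\rho_A^2=\frac1N\sum_a t(a)\langle\psi,P_a\psi\rangle^2,\qquad t(a)=\binom{n/2}{|a|}\Big/\binom n{|a|}. \tag{1}$$

Here $t(a)$ is the probability that $P_a$ is supported in $A$. The Haar average is $\bar\pi=2N/(D+1)$. By Stirling's formula,

$$\delta^2:=\frac{\|t\|_2^2}{D}=\binom n{n/2}^{-1}\sum_k\binom{n/2}k^2 4^{-k}\sim\frac3{\sqrt8}\Big(\frac34\Big)^n .$$

We define the energy $\mathcal E$ by

$$\pi_{\rm ME}=\bar\pi+\frac{\sqrt8\,\delta}N\,\mathcal E,\qquad \frac{\sqrt8\,\delta}N\sim(6\sqrt2)^{1/2}\Big(\frac38\Big)^{n/2}. \tag{2}$$

Some algebra will be used throughout. For a real function $f$ of the labels put

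$$\hat f(b)=\frac1D\sum_a(-1)^{[a,b]}f(a),\quad W_f=\sum_af(a)P_a\otimes P_a,\quad Q_f(x)=\sum_af(a)\langle x,P_ax\rangle^2 .$$

The map $f\mapsto\hat f$ is an isometric involution. It exchanges the indicators of the strings supported in $A$ and in its complement, so $\hat t=t$. Since ${\rm SWAP}=D^{-1}\sum_aP_a\otimes P_a$, we have $W_{\hat f}={\rm SWAP}\,W_f$ and $Q_{\hat f}=Q_f$.

Suppose that $\hat f=f$, and let $T_f$ be the symmetric 4-tensor of $Q_f$ on $\mathbb R^d$. It acts on real symmetric matrices by

$$Y\mapsto\tfrac13\sum_af(a)\,[{\rm Tr}(P_aY)P_a+2P_aYP_a].$$

These matrices split into the span of the $P_b$ and the maps $x\mapsto Y\bar x$ with $Y$ complex symmetric. Accordingly,

$$T_f\cong\tfrac43D\,{\rm diag}(f)\oplus\tfrac23W_f,\qquad\|T_f\|_2^2=\tfrac83D^2\|f\|_2^2 . \tag{3}$$

If also $f(0)=0$, then $T_f$ is traceless. In that case $Q_f$ is harmonic and has variance $24\|T_f\|_2^2$ at a standard Gaussian vector. Taking $f=t-\frac D{D+1}(1_{\{0\}}+\hat1_{\{0\}})$, we see that

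$$H_0(x)=d^{-1}|x|^4\,\mathcal E(x/|x|)$$

is a harmonic quartic form with Gaussian variance $(1+o(1))d$.

We shall also need Pisier's inequality [9]. If $G,G'$ are independent standard Gaussian vectors, $\Phi$ is locally Lipschitz with values in a normed space, and $p\ge2$, then

$$\|\Phi(G)-\mathbb E\Phi\|_{L^p}\le\tfrac\pi2\|\nabla\Phi(G)\,G'\|_{L^p}. \tag{4}$$

For a Euclidean target the right side is at most $2\sqrt p\,\big\|\|\nabla\Phi\|_2\big\|_{L^p}$.

We begin with the thermodynamics of a generic section. Choose a uniformly random real subspace of dimension $m$ in $\mathbb R^d$, and let

$$\mathcal Z_m(\beta)=\int d\psi\,\exp\big(-\beta\sqrt{md}\;\mathcal E(\psi)\big),$$

where $d\psi$ is the uniform probability on its unit sphere. For $m=d$ this is the partition function of [4], with the energy shifted and rescaled.

The spherical 4-spin glass is the centered Gaussian field $h'$ on the unit sphere of $\mathbb R^m$ with covariance $m(y\cdot y')^4$. Its free energy $m^{-1}\mathbb E\log\int dy\,e^{-\beta h'(y)}$ converges [10] to

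$$\phi(\beta)=\frac12\inf_{0\le q<1,\ 0<x\le1}\Big[\beta^2\big(1-(1-x)q^4\big)+\frac1x\log\Big(1+\frac{xq}{1-q}\Big)+\log(1-q)\Big].$$

One has $\phi=\beta^2/2$ for $\beta\le\beta_K$ and $\phi<\beta^2/2$ for $\beta>\beta_K$, where

$$\beta_K^2=\min_{0<q<1}\frac{-\log(1-q)-q}{q^4},\qquad\beta_K\approx1.406 .$$

**Theorem 1.** *If $m\to\infty$ and $m\le2^{n/2}$, then $m^{-1}\log\mathcal Z_m(\beta)\to\phi(\beta)$ in probability, for every $\beta\ge0$.*

*Proof.* Let the subspace be the range of a standard Gaussian $d\times m$ matrix $G$. For unit vectors $y,y'\in\mathbb R^m$ put

$$h(y)=\sqrt{m/d}\,H_0(Gy),\qquad\Theta(y,y')=\frac1{4d}\nabla H_0(Gy)\cdot\nabla H_0(Gy').$$

Since $\nabla H_0$ is a harmonic cubic, $\mathbb E\Theta=(1+o(1))(y\cdot y')^3$. We first show that $\Theta$ is uniformly close to its mean.

Let $x_A$ be $x$ written as an $N\times N$ matrix across $A$. Differentiating ${\rm Tr}(x_Ax_A^\dagger)^2$ twice, and using $|x|^2\le N\|x_A\|^2$, gives

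$$\|\nabla^2H_0(x)\|\le\frac C{\delta N}\,\mathbb E_A\|x_A\|^2 .$$

For Gaussian $x$ and $m\le N$, the $L^{4m}$ norm of $\|x_A\|$ is at most $C\sqrt N$. Hence the $L^{2m}$ norm of $\|\nabla^2H_0\|$ is at most $C/\delta$. By (4), that of $|\nabla H_0|$ is at most $C\sqrt d+C\sqrt m/\delta\le C\sqrt d$. A second application of (4) gives

$$\|\Theta-\mathbb E\Theta\|_{L^m}\le\frac C\delta\sqrt{\frac md}\le C\Big(\frac89\Big)^{n/4}.$$

Now $\Theta-\mathbb E\Theta$ is a form of bidegree $(3,3)$ in $(y,y')$. Its supremum is at most twice its maximum on a net of $C^m$ points. Thus

$$\epsilon_n:=\mathbb E\sup_{y,y'}|\Theta(y,y')-(y\cdot y')^3|\to0 .$$

We next interpolate, as in [11]. Each $h(y)$ is a harmonic quartic in $G$, so $4\,\mathbb E[h(y)\Phi]=\mathbb E[\nabla_Gh(y)\cdot\nabla_G\Phi]$. Moreover,

$$\tfrac14\nabla_Gh(y)\cdot\nabla_Gh(y')=m(y\cdot y')\,\Theta(y,y').$$

Take $h'$ independent of $G$. Integration by parts in both fields yields

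$$\Big|\frac d{d\tau}\,\frac1m\,\mathbb E\log\int dy\;e^{-\beta(\sqrt\tau h+\sqrt{1-\tau}h')}\Big|\le\beta^2\epsilon_n .$$

The variance of $\log\int e^{-\beta h}$ is $O(m)$ by (4). Therefore $m^{-1}\log\int e^{-\beta h}\to\phi(\beta)$ in probability.

With probability tending to one, all singular values of $G/\sqrt d$ are $1+o(1)$. The map $y\mapsto\psi=Gy/|Gy|$ then has Jacobian $e^{o(m)}$, and $h(y)=(1+o(1))\sqrt{md}\,\mathcal E(\psi)$ uniformly. We conclude by the continuity of $\phi$ and the inequality $e^{\theta v}\le e^{(1-\epsilon)v}+e^{(1+\epsilon)v}$, valid for $|\theta-1|\le\epsilon$. ∎

We now pass to the whole Hilbert space. Here the Pauli strings of low weight create very stiff directions, which must be separated from the rest. Let $\ell(a)=t(a)$ for $0<|a|\le3n/16$ and $\ell(a)=0$ for larger weights. Fix $\ell(0)\in[0,1]$ by $\ell(0)+\hat\ell(0)=1$, and define

$$u=t-\ell-\hat\ell,\qquad w=\frac{N u}{\|u\|_2},\qquad J=\frac{\sqrt3}d\,T_w,\qquad H(x)=\frac{J(x,x,x,x)}{\sqrt{24}} .$$

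Then $\hat w=w$ and $w(0)=0$. By (3), $J$ is traceless and $\|J\|_2^2=d$. Since $Q_t=Q_u+2Q_\ell$,

$$\mathcal E(\psi)=\alpha\,\frac{H(\sqrt d\,\psi)}d+R(\psi)=\alpha\,\frac{Q_w(\psi)}{\sqrt8}+R(\psi), \tag{5}$$

where $\alpha=\|u\|_2/\|t\|_2$ and

$$R(\psi)=\frac1{\sqrt2\,\delta}\sum_{a\ne0}\ell(a)\Big[\langle\psi,P_a\psi\rangle^2-\frac1{D+1}\Big].$$

Write $\|T\|_{j|k}$ for the operator norm of a tensor read as a matrix with $j$ row indices and $k$ column indices.

**Lemma 1.** *Let $\lambda=2^{-n/100}$. Then $\alpha\to1$, $R\ge-\lambda$, and each of*

$$\|w\|_\infty,\qquad\|W_w\|/D,\qquad\|w-t/\delta\|_2/N,\qquad\|J\|_{2|2}$$

*is at most $\lambda$. As a $d\times d^3$ matrix, $J$ satisfies $JJ^T=1$.*

*Proof.* The total contribution of weight $j$ to $\|t\|_1$, and to $\|t\|_2^2$, increases with $j$ up to $3n/16$, while $t$ itself decreases. Stirling's formula at $j=3n/16$ gives

$$\max_{|a|>3n/16}t(a)\le2^{-0.218n},\qquad\|\ell\|_1\le2^{0.775n},\qquad\|\ell\|_2^2\le2^{0.556n}.$$

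On the other hand $\delta\ge2^{-0.2076n}$. The estimates now follow from (3) and from

$$\|\hat\ell\|_\infty\le\|\ell\|_1/D,\qquad\|u-t\|_2\le2\|\ell\|_2,\qquad\|W_u\|\le N+2\|\ell\|_1 .$$

The last bound holds because $W_t/N$ is an average of partial swaps. Finally, $JJ^T$ is symmetric, has trace $d$ and commutes with all $e^{i\theta}P_a$. It is therefore the identity. ∎

An *algorithm* is, for each $n$, a locally Lipschitz function $X(G_1,\dots,G_M)\in\mathbb R^d$ of any number of independent standard Gaussian vectors in $\mathbb R^d$. Its output is the state $X/|X|$. We call it *covariant* if

$$X(UG_1,\dots,UG_M)=UX(G_1,\dots,G_M)\qquad\text{for all }U=e^{i\theta}P_a .$$

Some such condition is needed, since a constant function can output any state. We call it *stable* if its Jacobian satisfies

$$\big\|\,\|\nabla X\|\,\big\|_{L^p}\le(np)^\kappa\qquad\text{for all }p\ge2,$$

with $\kappa$ independent of $n$. A Lipschitz constant polynomial in $n$ suffices. Covariance implies $\mathbb EX=0$ and $\mathbb EXX^T=q\,1$, where $q=\mathbb E|X|^2/d$.

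**Theorem 2.** *Let $\epsilon>0$. Every stable covariant algorithm with $q=1$ satisfies*

$$\mathbb P\big(\mathcal E(X/|X|)\ge-\sqrt3-\epsilon\big)\to1 .$$

*There is such an algorithm for which $\mathbb P\big(\mathcal E(X/|X|)\le-\sqrt3+\epsilon\big)\to1$.*

The value $-\sqrt3$ is the threshold energy of the 4-spin glass [12]. In that model it is reached by Subag's Hessian descent [13], and it is optimal among algorithms that are Lipschitz in the random couplings [14]. Our couplings are not random. The proof rests instead on the two lemmas below.

**Lemma 2.** *If $X,Y,Z$ are stable and covariant, so is the vector $J(X,Y,Z,\cdot)$. Moreover, $X\cdot P_aY$ has variance at most $n^Cd$, uniformly in $a$.*

In particular, any fixed number of gradient or Langevin steps for $H$, with bounded deterministic coefficients and a Gaussian start, is a stable covariant algorithm.

*Proof.* For matrices $B_i$ with sides at most $d^2$ and independent standard normal $g_i$, the noncommutative Khintchine inequality [15] reads

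$$\Big\|\,\big\|\textstyle\sum_ig_iB_i\big\|\,\Big\|_{L^p}\le C\sqrt{np}\,\max\Big(\big\|\sum_iB_iB_i^T\big\|,\big\|\sum_iB_i^TB_i\big\|\Big)^{1/2}.$$

Combine this with (4) for the centered $d\times d^2$ matrix $J(X,\cdot,\cdot,\cdot)$. Since $\|J\|_{1|3}$ and $\|J\|_{2|2}$ are at most one, its operator norm is at most $(np)^C$ in $L^p$.

The matrix $J(X,Y,\cdot,\cdot)$ is also centered, because the symmetric part of $\mathbb EXY^T$ is scalar and $J$ is traceless. The same argument, with the previous bound and Hölder's inequality, bounds its norm by $(np)^C$. The product rule gives stability of $J(X,Y,Z,\cdot)$, and covariance follows from the invariance of $J$. For the last claim, apply (4) to $X$ and $Y$, and then to $X\cdot P_aY$. ∎

Let ${\rm tr}=d^{-1}{\rm Tr}$, and let $\mu$ be the semicircle law on $[-2,2]$.

**Lemma 3.** *Uniformly over stable covariant $X$ with a given $\kappa$, and over $k\le\log^3n$,*

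$$\mathbb E\,{\rm tr}\,[\nabla^2H(X)]^k=(12q^2)^{k/2}\int x^kd\mu(x)+O(2^{-n/200}).$$

*Proof.* We first bound the cumulant tensors $\mathcal K_r$ of $X$, by iterating (4) in the manner of [16]. Define the Wick products ${:}X^{\otimes j}{:}$ by the formal generating function $e^{\theta\cdot X}/\mathbb Ee^{\theta\cdot X}$. They are centered for $j\ge1$, and differentiation in $X$ lowers $j$ as it does for ordinary powers.

Let $b_j(p)$ be the best constant in $\|\langle T,{:}X^{\otimes j}{:}\rangle\|_{L^p}\le b_j(p)\|T\|_2$, where $T$ may have additional free indices. Then $b_0=1$, and (4) gives

$$b_j(p)\le2j\sqrt p\,(2np)^\kappa\,b_{j-1}(2p).$$

Hence $b_j(2)\le(2^jn)^{Cj}$. The mixed moment $\mathbb E[{:}X^{\otimes i}{:}\otimes{:}X^{\otimes j}{:}]$ has $i|j$ norm at most $b_i(2)b_j(2)$.

The generating function of these mixed moments is $\exp[\mathcal K(\theta+\theta')-\mathcal K(\theta)-\mathcal K(\theta')]$, where $\mathcal K$ generates the cumulants. Taking its logarithm expresses $\mathcal K_{i+j}$ through tensor products of mixed moments. The coefficients have total modulus at most $r^{2r}$, where $r=i+j$. Thus

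$$\|\mathcal K_r\|_{i|j}\le(2^rn)^{Cr},\qquad i,j\ge1. \tag{6}$$

Now $\nabla^2H(X)=\sqrt6\,J(X,X,\cdot,\cdot)$, which is traceless, so let $k\ge2$. The trace of $J(X,X,\cdot,\cdot)^k$ is a ring of $k$ vertices $J$, each with two legs $X$. Its expectation is a sum over partitions of the legs into blocks of size at least two. Each block is a further vertex, carrying a cumulant. A block made of the two legs of one vertex gives zero, as $J$ is traceless. In all other diagrams every block touches at least two ring vertices, so the graph has no cut vertex.

Suppose the vertices are ordered so that each, except the first and last, has an earlier and a later neighbor. Contracting in this order, as in [17], makes every intermediate vertex an operator from its incoming to its outgoing edges. For the two end vertices use $\|T\|_2\le\sqrt d\,\|T\|_{1|\rm rest}$. By (6) the diagram is at most $d\,e^{o(n)}$ in modulus. It is at most $\lambda d\,e^{o(n)}$ if some ring vertex $v$ has two incoming and two outgoing edges.

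Such an order exists whenever the other vertices split into two connected sets, each receiving two edges from $v$. Indeed, contract $v$ and the second set to one point. The resulting graph has no cut vertex, so it has an order of the required kind ending at that point (an $st$-numbering [18]). This orders the first set. Place $v$ next, and order the second set in the same way, reversed.

Let $B,B'$ be the blocks containing the legs of $v$, and consider the path formed by the other ring vertices. A splitting exists in each of the following cases.

1. If $B=B'$, take $\{B\}$ as the first set.
2. If $B\ne B'$ touch two different vertices of the path, cut the path between them. Attach $B$ and $B'$ to the respective parts, and each remaining block to a part that it touches.
3. Otherwise $B$ and $B'$ are pairs joining $v$ to the same vertex $v'$. If some block touches both arcs between $v$ and $v'$, take $\{B,B',v'\}$ as the first set.

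There are $e^{o(n)}$ diagrams, so those in which some $v$ admits a splitting are negligible. The others are the noncrossing pairings of the ring, with two ways of joining the legs of each pair. By $JJ^T=1$ and $\mathcal K_2=q\,1$, each pairing contributes $d(2q^2)^{k/2}$. There are $\int x^kd\mu$ such pairings. ∎

*Proof of Theorem 2.* By Lemma 2, $|X|^2/d$ and $H(X)/d$ concentrate around their means. For $a\neq0$ the variable $X\cdot P_aX$ is centered, so Lemmas 1 and 2 give $R(X/|X|)\to0$ in probability. By (5) it is enough to study $\mathbb EH(X)/d$.

Realize the Gaussian input as the value at time one of a Brownian motion $B_\tau$, and put

$$Y_\tau=\mathbb E[X|B_\tau],\qquad\sigma_\tau=\mathbb E[\nabla X|B_\tau],\qquad q_\tau=\mathbb E|Y_\tau|^2/d .$$

Then $dY_\tau=\sigma_\tau dB_\tau$, and $q_\tau$ increases from $0$ to $1$ with derivative $\mathbb E\,{\rm tr}\,\sigma_\tau\sigma_\tau^T$. As a function of $B_\tau/\sqrt\tau$, the vector $Y_\tau$ is covariant. By Jensen's inequality it is stable with the same $\kappa$. Itô's formula gives

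$$\frac{\mathbb EH(X)}d=\frac12\int_0^1\mathbb E\,{\rm tr}\big[\nabla^2H(Y_\tau)\,\sigma_\tau\sigma_\tau^T\big]\,d\tau .$$

For $b>0$ and even $k\geq2$ one has $x\ge-b-b(x/b)^k$. Apply this to the Hessian, with $b=4\sqrt3\,q_\tau+\epsilon$ and $k\sim\log^2n$. By Lemma 3, $\mathbb E\,{\rm tr}[\nabla^2H(Y_\tau)/b]^{2k}$ decays faster than any power of $n$, uniformly in $\tau$. Since $\mathbb E\|\sigma_\tau\|^4\le n^C$, the Cauchy–Schwarz inequality makes the term of degree $k$ negligible. Hence

$$\frac{\mathbb EH(X)}d\ge-\frac12\int_0^1(4\sqrt3\,q+\epsilon)\,dq-o(1)=-\sqrt3-\frac\epsilon2-o(1).$$

For the converse we follow the idea of [13]. Choose a real polynomial $f$ with $\int f^2d\mu=1$ and with $\int xf^2d\mu$ close to $-2$. For a fixed large $M$ put $X_1=G_1/\sqrt M$ and

$$X_{j+1}=X_j+\frac1{\sqrt M}\,f\Big(\frac{\nabla^2H(X_j)}{\sqrt{12}\,q_j}\Big)G_{j+1},\qquad q_j=\frac{\mathbb E|X_j|^2}d .$$

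By induction, Lemmas 2 and 3 show that $X_j$ is stable and covariant and that $q_j\to j/M$.

Given the past, the increment is a centered Gaussian vector with some covariance $\Sigma$. It changes the conditional mean of $H$ by

$$\tfrac12{\rm Tr}[\nabla^2H(X_j)\Sigma]+\tfrac3{\sqrt{24}}\langle J,\Sigma\otimes\Sigma\rangle .$$

The second term is at most $\lambda\,{\rm Tr}\,\Sigma^2$ in modulus. Lemma 3 therefore gives

$$\frac{\mathbb EH(X_M)}d\to\frac{\sqrt3}2\Big(1-\frac1M\Big)\int xf^2d\mu ,$$

which is as close to $-\sqrt3$ as we wish. The algorithm is $X_M/\sqrt{q_M}$. ∎

These results suggest that the minimum of $\mathcal E$ should be the ground state energy of the 4-spin glass, about $-1.794$ [12]. This is false.

**Theorem 3.** *For a uniformly random stabilizer state, $\mathcal E$ converges in law to a centered Gaussian of variance $1/4$. For all large even $n$, some stabilizer state has $\mathcal E\le-cn^{1/4}$. In particular,*

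$$\min_\psi\pi_{\rm ME}(\psi)\le\bar\pi-c\,n^{1/4}\,(3/8)^{n/2}.$$

We prove this by computing moments. Related sums over subspaces appear in [19], for random linear codes and for tensor powers of stabilizer states.

For a random stabilizer state, $\langle\psi,P_a\psi\rangle^2$ is the indicator of a uniformly random maximal isotropic subspace $L$. Put $\Omega=Q_w(\psi)=\sum_{a\in L}w(a)$. Labels $a_1,\dots,a_r$ of rank $\rho$ lie in $L$ with probability $\prod_{i=0}^{\rho-1}2^i/(D+2^i)$ if the strings commute, and zero otherwise.

Write the labels as the rows of a matrix with columns $\xi^{(j)},\eta^{(j)}\in\mathbb F_2^r$, $1\le j\le n$. The same probability equals

$$c_r\sum_{\mathcal C,\omega}D^{-\dim\mathcal C}(-1)^{\sum_j\omega(\xi^{(j)},\eta^{(j)})},\qquad c_r=\prod_{i=0}^{r-1}\frac D{D+2^i}. \tag{7}$$

Here $\mathcal C\subset\mathbb F_2^r$ runs over the subspaces containing all columns, and $\omega$ over the alternating forms on $\mathcal C$. To check (7), note that the sum over $\omega$ is $2^{\binom{\dim\mathcal C}2}$ if the strings commute, and zero otherwise. The Gaussian binomial theorem then evaluates the sum over $\mathcal C$ as $2^{\binom\rho2}D^{-\rho}\prod_{i=\rho}^{r-1}(1+2^i/D)$.

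Define $g$ by $w(\xi,\eta)=\sum_\zeta(-1)^{\eta\cdot\zeta}g(\xi,\zeta)$, so that $\|g\|_2=1$. To each pair $(\mathcal C,\omega)$ associate

$$S=\{(\xi,\zeta)\in\mathcal C\times\mathbb F_2^r:\ \zeta\cdot\eta=\omega(\xi,\eta)\text{ for all }\eta\in\mathcal C\}.$$

Its elements are words of $r$ letters in $\mathbb F_2^2$. The nonzero letters are $\mathsf x=(1,0)$, $\mathsf z=(0,1)$ and $\mathsf y=(1,1)$. The space $S$ is isotropic for the sum of the symplectic forms of the letters, and each word contains an even number of letters $\mathsf y$. Inserting (7) and summing over $\eta$ gives

$$\mathbb E\,\Omega^r=c_r\sum_S\Lambda_S(g,\dots,g),\qquad\Lambda_S(g_1,\dots,g_r)=\sum_{s\in S^n}\prod_{i=1}^rg_i(s_i), \tag{8}$$

where $s_i$ collects the $i$th letters of the $n$ words. There are at most $2^{r^2}$ spaces $S$.

Call $S$ a *matching* if it is a direct sum, over pairs of positions, of the spaces $\langle\mathsf{xx},\mathsf{zz}\rangle$ or $\langle\mathsf{xz},\mathsf{zx}\rangle$. These two spaces give $\|w\|_2^2/D=1$ and $\langle w,\hat w\rangle/D=1$. The matchings thus sum to the $r$th moment of a centered Gaussian of variance two.

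**Lemma 4.** *If $r\le\sqrt n$ and $S$ is not a matching, then $|\Lambda_S(g,\dots,g)|\le2^{-cn}$.*

*Proof.* We first derive two bounds, valid for every isotropic $S$ and every $n\ge1$. A *frame* $F$ is a set of positions with an axis $\{0,\mathsf x\}$, $\{0,\mathsf y\}$ or $\{0,\mathsf z\}$ chosen at each. Let $K_F$ be the space of words of $S$ that lie on these axes and vanish outside $F$. Put

$${\rm ex}_S(F)=2\dim K_F-|F|,\qquad\Delta(S)=\max_F{\rm ex}_S(F)\ge0 .$$

For homomorphisms $\pi_i$ of a finite abelian group, the best constant in $\sum_s\prod_i|g_i(\pi_is)|\le C\prod_i\|g_i\|_2$ is the maximum of $|U|\prod_i|\pi_iU|^{-1/2}$ over subgroups $U$. This is the discrete Brascamp–Lieb theorem [20].

Given $U\subset S$, let $F$ be the frame of positions where its projection is a line, and $F_2$ the set where it is the whole plane. The projection of $U$ onto $F_2$ is isotropic, and its kernel lies in $K_F$. Hence $\dim U\le|F_2|+\dim K_F$. Applying the theorem to the $n$ words in turn gives the first bound,

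$$|\Lambda_S(g_1,\dots,g_r)|\le D^{\Delta(S)/2}\prod_i\|g_i\|_2 . \tag{9}$$

For the second, fix a frame $F$ and change the letters linearly so that all its axes are $\{0,\mathsf z\}$. Let $\mathcal C_F=K_F^\perp\subset\mathbb F_2^F$. Let $S'$ be obtained from the words that lie on the axes of $F$ by deleting the positions in $F$. Then $S'$ is isotropic, and

$${\rm ex}_S(F\cup F')={\rm ex}_S(F)+{\rm ex}_{S'}(F'). \tag{10}$$

For $i\in F$ expand $g_i(\xi,\zeta)=D^{-1}\sum_\eta(-1)^{\eta\cdot\zeta}w_i(\xi,\eta)$. Isotropy forces $\xi_F\in\mathcal C_F^n$. Summation over $K_F^n$ forces $\eta_F\in\mathcal C_F^n$ and gives a factor $D^{\dim K_F}$. For fixed $\xi_F,\eta_F$, what remains is a sum over a coset of $S'^n$ against a character. Hence

$$|\Lambda_S|\le\Big[D^{-\dim\mathcal C_F}\sum_{\xi,\eta\in\mathcal C_F^n}\ \prod_{i\in F}|w_i(\xi_i,\eta_i)|\Big]\max|\Lambda_{S'}|, \tag{11}$$

where the maximum is over translates of the remaining $g_i$ multiplied by characters.

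The coordinates in a subset $F'\subset F$, viewed as functionals on $\mathcal C_F$, have rank $|F'|-\dim K_{F'}$. Edmonds' theorem [21] states that a family of vectors splits into two independent sets if every subfamily has rank at least half its size. So if $F$ has zero excess and no subframe has positive excess, its coordinates split into two bases.

Suppose first that $\Delta(S)>0$. The sums of $g$ against characters along translates of the three spaces $\{0,\mathsf z\}^n$, $\{0,\mathsf x\}^n$, $\{0,\mathsf y\}^n$ are, up to sign, the values of $w$, the values of $\hat w$ and the eigenvalues of $W_w/D$. By Lemma 1 they are at most $\lambda$ in modulus. This property, like $\|g\|_2=1$, survives translation and multiplication by characters.

Take a minimal frame of positive excess. Removing one position leaves a frame of zero excess and the same rank, which splits into two bases. In (11), bound the factor at the removed position by $\lambda$, and apply Cauchy–Schwarz to the two bases. Since $\|w_i\|_2^2=D$, the bracket is at most $\lambda$. Repeat until $\Delta=0$, and then use (9). This gives $|\Lambda_S|\le\lambda$.

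Suppose next that $\Delta(S)=0$. By (9) and Lemma 1, replacing $w$ by $t/\delta$ changes $\Lambda_S$ by at most $r\lambda$. This replaces $g$ by

$$\frac1{\delta N}\,\mathbb P({\rm supp}\,\xi\subset A,\ {\rm supp}\,\zeta\cap A=\emptyset)\le C\sqrt n\,\gamma^{\otimes n}(\xi,\zeta),\qquad\gamma=\frac{1_{\{0,\mathsf x\}}+1_{\{0,\mathsf z\}}}{\sqrt6}.$$

The inequality comes from dropping the constraint $|A|=n/2$. It now suffices to show that $\mathcal B=\sum_{s\in S}\prod_i\gamma(s_i)\le1-c$, with $c$ independent of $r$ and $S$. We use (9) and (11) with $n=1$, noting that $\|\gamma\|_2=1$.Expand $\gamma$ at a position $i$. As $S$ has no word of weight one, $\sqrt6\,\mathcal B$ is the sum of the two forms $\Lambda_{S'}$ associated with the $\mathsf x$ and $\mathsf z$ axes at $i$. By (9) and (10), each is at most $\sqrt2$. It is at most $1$ unless its axis belongs to a frame of zero excess. Thus $\mathcal B\le(1+\sqrt2)/\sqrt6<1$, unless every $\mathsf x$ and $\mathsf z$ axis belongs to such a frame.

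Consider a frame of zero excess, split into two bases. By (10), $\Delta(S')=0$, so the maximum in (11) is at most one. The bracket is the affinity $\sum\sqrt{pp'}$ of two probability laws on $\mathcal C_F^2$. Under each, the coordinates of one basis are independent with laws $|w_i|^2/2$.

Up to relabeling, these one-letter laws are $(9,1,1,1)/12$ or $(1,1,1,0)/3$. Their nontrivial Fourier coefficients have modulus $2/3$ or $1/3$, respectively. A product of two or more such numbers differs from both by at least $1/27$. Hence, if a coordinate of one basis is a sum of two or more coordinates of the other, then $p$ and $p'$ are at total variation distance at least $1/54$, and $\mathcal B\le1-c$.

In the only remaining case, the coordinates of every such frame coincide in pairs. Then each position $i$ carries the letter $\mathsf x$ in one word of weight two, and the letter $\mathsf z$ in another. By isotropy, these two words share their second position and have different letters there. Neither letter is $\mathsf y$, by parity. So $S$ is a matching, contrary to assumption. ∎

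*Proof of Theorem 3.* By (8) and Lemma 4, the moments of $\Omega$ of order up to $c_0\sqrt n$, for a small constant $c_0$, differ by $O(2^{-cn})$ from those of a centered Gaussian of variance two. Each nonzero label lies in $L$ with probability $1/(D+1)$, so $\mathbb ER=0$. With $R\ge-\lambda$, this gives $\mathbb E|R|\le2\lambda$. The limit law follows from (5).

Now take an odd $r\sim c_0\sqrt n/3$. Then

$$\mathbb E\Omega^r=o(1),\qquad\mathbb E|\Omega|^r\ge(cr)^{r/2},\qquad\mathbb E\Omega^{2r}\le(Cr)^r .$$

The Paley–Zygmund inequality for the $r$th power of the negative part of $\Omega$ gives $\mathbb P(\Omega\le-c\sqrt r)\ge e^{-Cr}$. This exceeds $\mathbb P(R>1)\le2\lambda$. Hence some stabilizer state has $\mathcal E\le-cn^{1/4}$. ∎

These states change the equilibrium on the whole sphere. Let $\psi_0$ be one of them. The cap ${\rm Re}\langle\psi_0,\psi\rangle\ge1/2$ has measure at least $e^{-Cd}$. Since $\mathcal E$ is a spherical harmonic of degree four, the Funk–Hecke formula shows that its mean on the cap is $(2^{-4}+o(1))\mathcal E(\psi_0)$. Jensen's inequality gives

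$$d^{-1}\log\mathcal Z_d(\beta)\ge c\,\beta\,n^{1/4}-C .$$

Theorem 1 therefore fails for $m=d$ at every $\beta>0$. By convexity in $\beta$, the equilibrium energy at any fixed $\beta>0$ tends to $-\infty$, while by Theorem 2 stable covariant algorithms do not pass $-\sqrt3$.

**Conclusions.** For a large even number of qubits, the potential of multipartite entanglement shows the spherical 4-spin glass in two ways. On random real sections of diverging dimension up to $2^{n/2}$, it has that model's free energy and phase transition. On the whole Hilbert space, the best average purity that stable covariant algorithms can approach is

$$\bar\pi-\big(\sqrt{18\sqrt2}+o(1)\big)(3/8)^{n/2}.$$

A fraction of the stabilizer states, tending to about $2.7\times10^{-4}$, lies below this value. The best of them are deeper by a diverging factor.

These statements are asymptotic and say nothing about small $n$. We have not shown that continuous-time Langevin dynamics is stable in our sense. The true order of $\min\mathcal E$, and the temperature and nature of the crystallization on the whole sphere, remain open.
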